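# Nonlinear Eigenvector Centrality for Hypergraphs Beyond the Perron–Frobenius Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The node and edge centrality of Tudisco and Higham is defined by a nonlinear singular vector problem. On a connected hypergraph with homogeneous nonlinearities, the positive solution is known to be unique when the product $\rho$ of the four homogeneity degrees is at most one. We show that, for positive degrees, every connected weighted hypergraph has an explicit interval of uniqueness beyond this value. Let $b$ be the product of the two degrees attached to the hyperedges. The interval has length at least $\Gamma/L$ times a constant depending only on $b$, where the spectral gap $\Gamma$ and the logarithmic spread $L$ are read off the solution for $\rho=1$. On this interval the alternating nonlinear power method converges globally at a linear rate. The order $\Gamma/L$ cannot be improved in general. For block designs with $n$ nodes and block size $k\le n^{1-\varepsilon}$, and for fixed $b\le1$, we locate the threshold: uniqueness is lost at $\rho=1+(1+o(1))\,b\log k/\log(n/k)$.

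## 1 Introduction

A spectral centrality measure is useful when its defining equation singles out one ranking and a simple iteration finds it. Tudisco and Higham [13] proposed a model in which the nodes and hyperedges of a hypergraph pass importance to each other through four nonlinear functions. For homogeneous functions, their main theorem gives a unique positive solution if the product $\rho$ of the degrees is less than one, or if $\rho=1$ and the hypergraph is connected. The proof uses multihomogeneous Perron–Frobenius theory [6].

Their "linear" and "max" models both have $\rho=1$, so any increase of a single exponent removes the guarantee. Lawson, Donovan and Lefevre [8], who applied the model to protein complexes, asked for existence and uniqueness results outside these conditions. More recent hypergraph centralities, such as [3], obtain uniqueness for a different equation.

The equation also describes the critical points of an $\ell^p\to\ell^q$ matrix norm [2], and $\rho>1$ is the hypercontractive range $p<q$. The recent high-accuracy algorithm of Pirazzini and Spielman [10] requires $p\ge q$. The closest result for $p<q$ that we know of is due to Gautier, Hein and Tudisco [5]. They prove uniqueness and global convergence when the power iteration contracts the Hilbert metric, which goes beyond $\rho=1$ for entrywise positive matrices. However, their criterion gives nothing beyond $\rho=1$ as soon as two nodes share no hyperedge. For the related Lane–Emden equation, uniqueness near the linear exponent has been obtained by compactness [9], which does not estimate the admissible range.

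In this work we replace the Hilbert metric by a ratio of two power means and obtain contraction from hypercontractivity. Our contributions, all for connected hypergraphs and homogeneous functions of positive degree, are as follows. Theorem 2.1 gives one hypercontractive inequality that is necessary for uniqueness and a stronger one that is sufficient. Theorem 2.2, the main result, extends uniqueness to an explicit interval beyond $\rho=1$ for every such hypergraph, with global linear convergence of the alternating power method. Theorem 2.3 shows that the length of this interval has the optimal order. Theorem 2.4 gives the asymptotically exact threshold for block designs when $b\le1$ and $k\le n^{1-\varepsilon}$.

Section 2 states and discusses these results. The proofs are collected in Section 4.

## 2 Results and Discussion

### 2.1 Notation and motivation

Let $H=(V,E)$ have $n\ge2$ nodes and incidence matrix $B$. Let $N$ and $W$ be the diagonal matrices of positive node weights $\nu(i)$ and hyperedge weights $w(e)$. Throughout, $H$ is connected, meaning that its bipartite incidence graph is connected. The model of [13] is
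$$
\lambda x=g\big(BWf(y)\big),\qquad \mu y=\psi\big(B^\top N\varphi(x)\big),\qquad x,y>0,\quad\lambda,\mu>0. \tag{1}
$$
We assume that $f,g,\varphi,\psi$ are positive and homogeneous of degrees $\alpha,\beta,\gamma,\delta>0$, so they are multiples of power functions. Put
$$
a=\beta\gamma,\qquad b=\alpha\delta,\qquad \rho=ab,\qquad c_b=\min\{b,1/b\}.
$$
In the variables $u=\varphi(x)$ and $v=f(y)$, problem (1) becomes
$$
u\propto(BWv)^a,\qquad v\propto(B^\top Nu)^b. \tag{2}
$$
Solutions are always positive, and are counted up to separate scalings of the two vectors. The "linear" and "max" models of [13] have $b=1$ and $b=1/10$, respectively.

We compute solutions with Boyd's alternating iteration [2], using any vector norms.

> **Algorithm 1.** Choose $x^{(0)}>0$. For $r=0,1,\dots$, set
>
> 1. $y^{(r+1)}=\psi\big(B^\top N\varphi(x^{(r)})\big)$, scaled to unit norm;
> 2. $x^{(r+1)}=g\big(BWf(y^{(r+1)})\big)$, scaled to unit norm.

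The iteration in [13] is a damped, simultaneous variant, about which we make no claim for $\rho>1$.

Suppose two nodes share no hyperedge, and give both very large values. One step then raises their ratio to the power $\rho$, up to an asymptotically constant factor. Hence the Lipschitz constant of Algorithm 1 in the Hilbert metric is exactly $\rho$, and a different measure of progress is needed.

### 2.2 A hypercontractive criterion

Each solution $(u,v)$ defines an *incidence distribution* on $V\times E$,
$$
\pi(i,e)\propto\nu(i)\,w(e)\,B_{i,e}\,u_iv_e .
$$
By (2), its marginals satisfy
$$
\pi_i\propto\nu(i)u_i^{1+1/a},\qquad \pi_e\propto w(e)v_e^{1+1/b}. \tag{3}
$$
Expectations $\mathbb E$, variances and power means $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, $p>0$, refer to $\pi$. For functions $X$ on $V$ and $Y$ on $E$, let
$$
(PY)_i=\mathbb E[Y\mid i],\qquad (P^*X)_e=\mathbb E[X\mid e].
$$
Then $Q=PP^*$ is a reversible, positive semidefinite random walk on the nodes. We write $\sigma^2<1$ for its second largest eigenvalue, and $\pi_{\min}=\min_{i\in V}\pi_i$.

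Call a pair $s,t>0$ *admissible* for $\pi$ if
$$
\mathbb E[XY]\le\|X\|_{1+1/s}\,\|Y\|_{1+1/t}\qquad\text{for all }X,Y\ge0. \tag{4}
$$
By duality, (4) is equivalent to each of the inequalities $\|P^*X\|_{1+t}\le\|X\|_{1+1/s}$ and $\|PY\|_{1+s}\le\|Y\|_{1+1/t}$. This is hypercontractivity in the sense of Ahlswede and Gács [1].

**Theorem 2.1.** *Problem (1) has a solution for all $a,b>0$. Let $\pi$ be the incidence distribution of any solution.*

*(i) If the solution is unique, then $(a,b)$ is admissible.*

*(ii) Let $\rho\ge1$, $\bar a=\min\{a,1\}$ and $\bar b=\min\{b,1\}$. Suppose that $(s,t)$ is admissible, that $s\ge a$ and $t\ge b$, and that*
$$
\kappa:=\rho\cdot\frac{1+s-\bar bs}{1+s-\bar ba}\cdot\frac{1+t-\bar at}{1+t-\bar ab}<1. \tag{5}
$$
*Then the solution is unique, and Algorithm 1 converges to it from every positive start with error $O(\kappa^{r/2})$.*

*(iii) Suppose that $(1+2\eta,1)$ is admissible for some $\eta>0$, and that*
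$$
1\le\rho<\rho_1:=\frac{1+\eta}{1+(1-c_b)\eta}.
$$
*Then (ii) applies, with $\kappa\le\rho/\rho_1$.*

If $a\ge1$ and we take $s=a$, then (5) reads
$$
\kappa=\frac{\rho}{1+t-b}. \tag{6}
$$
So in this case admissibility of $(a,b)$ is necessary for uniqueness, and admissibility of $(a,t)$ for some $t>b+\rho-1$ is sufficient.

Existence follows from Boyd's variational argument [2]. Hypercontractivity is also known to be related to contraction of Rényi divergences under a linear Markov operator [11, 14]. What (ii) adds is a quantity whose contraction survives the nonlinear powers, and which therefore excludes every other positive solution.

### 2.3 Uniqueness and computation beyond $\rho=1$

Theorem 2.1 involves the solution being sought. Our main result involves only the case $\rho=1$, which is already understood.

Fix $b$, and let $\pi$ be the incidence distribution of the solution for the exponents $(1/b,b)$. Define
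$$
\Gamma=1-\sigma^2,\qquad L=\log\frac{\nu_{\max}}{\nu_{\min}\,\pi_{\min}},\qquad \Delta=c_b^2\,\frac{\Gamma}{L}>0,
$$
where $\nu_{\max}$ and $\nu_{\min}$ are the extreme node weights. For $b=1$ these are quantities of linear algebra. If $\lambda_1>\lambda_2$ are the two largest eigenvalues of $N^{1/2}BWB^\top N^{1/2}$, then $\Gamma=1-\lambda_2/\lambda_1$, and the $\pi_i$ are the squared entries of the unit Perron vector.

**Theorem 2.2.** *Let $H$ be a connected weighted hypergraph and let $b>0$. If*
$$
1\le\rho\le1+\frac{\Delta}{200},
$$
*then (1) has a unique solution $x^*,y^*$ of unit norm. From every positive start, Algorithm 1 satisfies*
$$
\|x^{(r)}-x^*\|+\|y^{(r)}-y^*\|=O\big((1-\Delta/80)^r\big).
$$

The theorem also supplies an explicit rate at $\rho=1$, where [13] gives convergence without a rate. The ratio $\Gamma/L$ is familiar as a lower bound for log-Sobolev constants [4]. The main work in the proof is to show that neither $\Gamma$ nor $L$ deteriorates by more than a factor depending on $b$ as $\rho$ crosses the interval.

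The proofs of Theorems 2.1 and 2.2 use only that $B$ is nonnegative with connected bipartite graph. They therefore apply to the $\ell^p\to\ell^q$ norm of any such matrix, with $a=1/(p-1)$ and $b=q-1$.

### 2.4 Sharpness

For fixed $b$, let $\rho^*(H,b)$ be the supremum of the numbers $\rho_0$ such that the solution is unique for all $\rho\le\rho_0$. By [13] and Theorem 2.2, $\rho^*\ge1+\Delta/200$.

On an unweighted regular $k$-uniform hypergraph, the constant vectors solve (1) for all exponents. Their incidence distribution is uniform on the incident pairs. For $2\le k<n$ put
$$
\eta_*=\frac{\log k}{\log(n/k)}.
$$

**Theorem 2.3.**

*(i) Let $H$ be unweighted, regular and $k$-uniform, with $k<n$. Then $\rho^*(H,b)\le1+(1+b)\eta_*$. Moreover, if $h$ is the largest $s$ for which $(s,1)$ is admissible for the uniform incidence distribution, then*
$$
\frac{1+h}{2}\le\rho^*(H,1)\le h.
$$

*(ii) For all $b>0$, $0<\Gamma\le1/2$ and $n$ with $n^b\ge4$, there is a connected weighted hypergraph with gap $\Gamma$ and $L=\log n$ such that*
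$$
\rho^*(H,b)\le1+4\Big(1+\frac1b\Big)\frac{\Gamma}{L}.
$$

By (ii), Theorem 2.2 is optimal in $\Gamma$ and $L$ jointly, up to a factor depending only on $b$. By (i) and Theorem 2.2, $\rho^*-1$ has exact order $1/\log n$ on every family of unweighted regular $k$-uniform hypergraphs with $k,b$ fixed and $\Gamma$ bounded away from zero.

A *block design* is an unweighted $k$-uniform hypergraph in which every pair of nodes lies in the same number $\Lambda\ge1$ of hyperedges. It is regular, of degree $d=\Lambda(n-1)/(k-1)$. Examples are complete uniform hypergraphs, Steiner triple systems and projective planes.

**Theorem 2.4.** *Fix $0<b\le1$ and $0<\varepsilon<1$. For all sufficiently large $n$ and every block design with $2\le k\le n^{1-\varepsilon}$, the following hold.*

*(i) If $1\le\rho\le1+(1-\varepsilon)b\eta_*$, the constant solution is the only one, and Algorithm 1 converges to it linearly from every positive start.*

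*(ii) If $\rho\ge1+(1+\varepsilon)b\eta_*$, there are at least $n+1$ solutions, and every node is ranked strictly first by one of them.*

The proof also gives $h=1+(2+o(1))\eta_*$. Hence, for $b=1$, these designs satisfy $(\rho^*-1)/(h-1)\to1/2$, and the lower bound in Theorem 2.3(i) is asymptotically attained.

Designs are a favourable case for the Hilbert metric, because $BB^\top$ is positive. For $b=1$, its Birkhoff contraction ratio $(d-\Lambda)/(d+\Lambda)$ gives uniqueness for $\rho<1+2(k-1)/(n-k)$. On projective planes this bound tends to $1$, whereas Theorem 2.4 shows that the true threshold tends to $2$.

## 3 Conclusion

On a connected hypergraph with power-type nonlinearities, uniqueness of the node and edge centrality never ends at $\rho=1$. It persists on an interval controlled by a spectral gap, and the alternating power method remains globally convergent there. On block designs with $b\le1$ and $k\le n^{1-\varepsilon}$, uniqueness ends when scores concentrated on a single node become self-sustaining.

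We have not optimized the numerical constants in Theorem 2.2 or their dependence on $b$. The exact threshold for designs with $b>1$ remains open. The "log-exp" model of [13] is not homogeneous and is not covered by these results.

## 4 Methods

We use two published inequalities. The first is the refinement of Young's inequality by Kittaneh and Manasrah [7]. For $0<\theta<1$, put $\theta_-=\min\{\theta,1-\theta\}$ and $\theta_+=\max\{\theta,1-\theta\}$. Then, for all $F,G\ge0$,
$$
\theta_-(F-G)^2\le\theta F^2+(1-\theta)G^2-F^{2\theta}G^{2-2\theta}\le\theta_+(F-G)^2. \tag{7}
$$
The second is the convexity inequality of Ricard and Xu [12]. For a real random variable $X$ and $1<p\le2$,
$$
\|X\|_p^2\ge(\mathbb EX)^2+(p-1)\|X-\mathbb EX\|_p^2, \tag{8}
$$
and the reverse inequality holds for $2\le p<\infty$. The next lemma collects standard facts about admissible pairs.

**Lemma 4.1.**

*(a) Admissibility is preserved when $s$ or $t$ decreases. The points $\big(\frac s{1+s},\frac t{1+t}\big)$ given by admissible pairs, together with $(1,0)$ and $(0,1)$, form a convex set.*

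*(b) If $s,t\ge1$ and $st\,\|P^*-\mathbb E\|_{1+1/s\to1+t}^2\le1$, then $(s,t)$ is admissible.*

*(c) If $\eta>0$ and $(1+2\eta)\,\sigma^2\pi_{\min}^{-\eta}\le1$, then $(1+2\eta,1)$ is admissible.*

*Proof.* (a) The first claim is the monotonicity of power means. Inequality (4) says that $\mathbb E[X^{s/(1+s)}Y^{t/(1+t)}]\le1$ for all positive $X,Y$ of mean one. The left side is convex in the two exponents, and it equals one at the exponents $(1,0)$ and $(0,1)$.

(b) Applying both forms of (8) gives
$$
\|P^*X\|_{1+t}^2\le(\mathbb EX)^2+t\,\|(P^*-\mathbb E)(X-\mathbb EX)\|_{1+t}^2\le(\mathbb EX)^2+\tfrac1s\|X-\mathbb EX\|_{1+1/s}^2\le\|X\|_{1+1/s}^2 .
$$

(c) Let $p=1+1/(1+2\eta)$, so that $2/p-1=\eta/(1+\eta)\le\eta$. Then
$$
\|(P^*-\mathbb E)X\|_2^2\le\sigma^2\|X\|_2^2\le\sigma^2\pi_{\min}^{-\eta}\|X\|_p^2,
$$
and (b) applies. ∎

### Proof of Theorem 2.1

*Existence and part (i).* Maximize $J(u,v)=u^\top NBWv$ over $u,v\ge0$ subject to
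$$
\sum_i\nu(i)u_i^{1+1/a}=\sum_ew(e)v_e^{1+1/b}=1. \tag{9}
$$
The maximum is attained and is positive. By the equality case of Hölder's inequality, a maximizer satisfies the proportionalities (2). Its support is therefore closed under incidence, so it is positive by connectivity.

If the solution $(u,v)$ is unique, it is this maximizer. We have $J(uX,vY)=J(u,v)\,\mathbb E[XY]$. By (3), the constraints on $(uX,vY)$ read $\|X\|_{1+1/a}=\|Y\|_{1+1/b}=1$. Maximality is thus exactly the admissibility of $(a,b)$.

*Part (ii).* Write the current iterate as $\varphi(x^{(r)})=uX$, where $(u,v)$ is the given solution. The definition of $\pi$ gives
$$
B^\top N(uX)=(B^\top Nu)\,P^*X,\qquad BW(vY)=(BWv)\,PY .
$$
Up to scaling, one step of Algorithm 1 is therefore
$$
X\longmapsto Y=(P^*X)^b\longmapsto X'=(PY)^a .
$$
Consider the scale-invariant quantities
$$
R(X)=\log\frac{\|X\|_{1+1/s}}{\|X\|_{\bar b}},\qquad S(Y)=\log\frac{\|Y\|_{1+1/t}}{\|Y\|_{\bar a}} .
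$$
Each is nonnegative and vanishes only on constants. By admissibility,
$$
\|Y\|_{(1+t)/b}=\|P^*X\|_{1+t}^b\le\|X\|_{1+1/s}^b .
$$
Since $\rho\ge1$, we have $\bar ab=\min\{\rho,b\}\ge\bar b$. Monotonicity of power means and Jensen's inequality for the concave function $z^{\bar b}$ give
$$
\|Y\|_{\bar a}=\|P^*X\|_{\bar ab}^b\ge\|P^*X\|_{\bar b}^b\ge\|X\|_{\bar b}^b .
$$
Because $t\ge b$, we have $\bar a<1+1/t\le(1+t)/b$. More precisely,
$$
\frac{t}{1+t}=\frac{1-\vartheta}{\bar a}+\vartheta\,\frac{b}{1+t},\qquad \vartheta=\frac{1+t-\bar at}{1+t-\bar ab}\in(0,1].
$$
By Hölder's inequality, $\log\|Y\|_p$ is a convex function of $1/p$. Hence
$$
S(Y)\le\vartheta\log\frac{\|Y\|_{(1+t)/b}}{\|Y\|_{\bar a}}\le\vartheta\,b\,R(X).
$$
Exchanging nodes and hyperedges gives, in the same way,
$$
R(X')\le\frac{1+s-\bar bs}{1+s-\bar ba}\,a\,S(Y).
$$
Therefore $R(X')\le\kappa R(X)$.

Any other solution yields $X'\propto X$. Then $R(X)=0$, so $X$ and $Y$ are constant. This proves uniqueness.

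For convergence, let $p=1+1/s$ and scale the $r$-th iterate $X_r$ so that $\|X_r\|_p=1$. Apply (7) with $\theta=\bar b/p$, $F=X_r^{p/2}$ and $G=1$:
$$
\theta_-\|X_r^{p/2}-1\|_2^2\le1-\mathbb EX_r^{\bar b}=1-e^{-\bar bR(X_r)}\le\kappa^rR(X_0).
$$
Thus $X_r=1+O(\kappa^{r/2})$ entrywise. The vectors $x^{(r)}$ and $y^{(r+1)}$ are locally Lipschitz functions of $X_r$, so they converge at the same rate.

*Part (iii).* Take $t=b$, which makes the last factor in (5) equal to one. In Lemma 4.1(a), join the point $\big(\frac{1+2\eta}{2+2\eta},\frac12\big)$ to $(1,0)$ if $b\le1$, and to $(0,1)$ if $b\ge1$. This shows that $(s,b)$ is admissible for
$$
s=\frac{1+\eta+b\eta}{b}\quad(b\le1),\qquad s=\frac{1+2\eta}{b+(b-1)\eta}\quad(b\ge1).
$$
In both cases $sb\ge\rho_1$, so $s\ge a$. Substitution also gives
$$
\rho_1(1+s-\bar bs)=1+s-\bar b\rho_1/b .
$$
Since $a\le\rho_1/b$, it follows that $\kappa\le\rho/\rho_1$. ∎

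### Proof of Theorem 2.2

Here $\pi,P,Q,\mathbb E$ refer to the solution for the exponents $(1/b,b)$. Let $(u,v)$ maximize $J$ subject to (9) for the exponents $(a,b)$, and mark the corresponding objects with a tilde. We bound $\widetilde L$ and $\widetilde\Gamma$, and then apply Theorem 2.1(iii) to $\widetilde\pi$.

Note that $\Gamma\le1$ and $L\ge\log2$. Put
$$
\theta=\frac1{1+b},\qquad \tau=\frac a{1+a}-\theta=\frac{b(\rho-1)}{(1+b)(\rho+b)} .
$$
Then $\theta_-/\theta_+=c_b$, and the hypothesis gives
$$
0\le\tau\le\theta(1-\theta)(\rho-1),\qquad(\rho-1)L\le\frac{\Gamma}{200},\qquad\tau L\le\frac{\theta_-\Gamma}{200}. \tag{10}
$$
For $X,Y\ge0$ define
$$
\mathcal D(X,Y)=\mathbb E\big[\theta X^2+(1-\theta)Y^2-X^{2\theta}Y^{2-2\theta}\big].
$$
The function $P^*X$ minimizes $\mathbb E(X-Y)^2$ over $Y$. Hence (7) implies
$$
\mathcal D(X,Y)\ge\theta_-\big(\|X\|_2^2-\|P^*X\|_2^2\big)\ge\theta_-\Gamma\operatorname{Var}X. \tag{11}
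$$

*Step 1: the node marginals are close.* Parametrize the pairs satisfying (9) by
$$
\nu(i)u_i^{1+1/a}=\pi_iF_i^2,\qquad w(e)v_e^{1+1/b}=\pi_eG_e^2,
$$
where $F,G\ge0$ and $\|F\|_2=\|G\|_2=1$. By (3) for the reference solution, there is a constant $C$, independent of $F$ and $G$, such that
$$
\nu(i)w(e)B_{i,e}u_iv_e=C\,\pi(i,e)\,\omega_iF_i^{2\theta}G_e^{2-2\theta},\qquad\omega_i=\big(\pi_iF_i^2/\nu(i)\big)^\tau .
$$
From now on $(F,G)$ corresponds to the maximizer, so that $\widetilde\pi_i=\pi_iF_i^2$ and $\widetilde\pi_e=\pi_eG_e^2$. Let $Z=\mathbb E[\omega F^{2\theta}G^{2-2\theta}]$. Comparison with $F=G=1$, the bound $\omega\le\nu_{\min}^{-\tau}$ and Hölder's inequality give
$$
(\pi_{\min}/\nu_{\max})^\tau\le Z\le\nu_{\min}^{-\tau}\,\mathbb E[F^{2\theta}G^{2-2\theta}]\le\nu_{\min}^{-\tau}. \tag{12}
$$
With $\Omega=\omega/Z$, we obtain
$$
\widetilde\pi(i,e)=\pi(i,e)\,\Omega_iF_i^{2\theta}G_e^{2-2\theta},\qquad e^{-\tau\widetilde L}\le\Omega\le e^{\tau L}. \tag{13}
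$$
Inequality (12) also gives $\mathcal D(F,G)\le1-e^{-\tau L}\le\tau L$. By (10) and (11), $\operatorname{Var}F\le1/200$. Since $0\le\mathbb EF\le1$,
$$
\|F-1\|_2^2=2(1-\mathbb EF)\le2\operatorname{Var}F\le\frac1{100}. \tag{14}
$$

*Step 2: $\widetilde L\le4L$.* Taking marginals in (13) gives
$$
F^{2-2\theta}=\Omega\,P(G^{2-2\theta}),\qquad G^{2\theta}=P^*(\Omega F^{2\theta}).
$$
Put $\xi=\log F^2$. Taking logarithms and applying Jensen's inequality, we find
$$
\xi\ge P\log G^2-\frac{\tau\widetilde L}{1-\theta},\qquad \log G^2\ge P^*\xi-\frac{\tau\widetilde L}{\theta}.
$$
By (10), $\xi\ge Q\xi-(\rho-1)\widetilde L$. Iterate this $T=\lceil2L/\Gamma\rceil\le4L/\Gamma$ times to get
$$
\xi\ge Q^T\xi-\widetilde L/50. \tag{15}
$$
The spectral decomposition of $Q$ gives
$$
|Q^T(i,j)/\pi_j-1|\le(1-\Gamma)^T/\pi_{\min}\le e^{-L}\le\tfrac12 .
$$
Let $M=-\min\xi$, so that $\xi+M\ge0$. By (14) and Chebyshev's inequality, $F\ge1/2$ with probability at least $0.96$. Hence, entrywise,
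$$
Q^T(\xi+M)\ge\tfrac12\mathbb E[\xi+M]\ge0.48\,(M-\log4).
$$
Evaluating (15) at a minimizer of $\xi$ yields $M\le\log4+\widetilde L/24$. Finally $\widetilde\pi_{\min}\ge e^{-M}\pi_{\min}$, so
$$
\widetilde L\le L+M\le3L+\widetilde L/24 ,
$$
and the claim follows.

*Step 3: $\widetilde\Gamma\ge c_b\Gamma/4$.* We use the positive-part device from the proof of Cheeger's inequality. Take a mean-zero eigenfunction $X_0$ of $\widetilde Q$ with eigenvalue $1-\widetilde\Gamma$. Choose its sign so that $\widetilde\pi(X_0>0)\le1/2$. Let $X$ be its positive part, scaled so that $\widetilde{\mathbb E}X^2=1$, and put $Y=\widetilde P^*X$.

Since $\widetilde QX\ge(1-\widetilde\Gamma)X$, we have $1-\widetilde\Gamma\le\widetilde{\mathbb E}Y^2\le1$. The upper bound in (7) gives
$$
\widetilde{\mathcal D}(X,Y)\le\theta_+\widetilde{\mathbb E}(X-Y)^2=\theta_+\big(1-\widetilde{\mathbb E}Y^2\big)\le\theta_+\widetilde\Gamma .
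$$
On the other hand, $\|FX\|_2=1$ and $\|GY\|_2\le1$. By (13), (11) and Hölder's inequality,
$$
\begin{aligned}
\widetilde{\mathcal D}(X,Y)&=\mathcal D(FX,GY)-\mathbb E\big[(\Omega-1)(FX)^{2\theta}(GY)^{2-2\theta}\big]\\
&\ge\theta_-\Gamma\operatorname{Var}(FX)-(e^{\tau L}-1).
\end{aligned}
$$
Let $A=\{X=0\}$. By (14),
$$
\sqrt{\pi(A)}\ge\|F1_A\|_2-\tfrac1{10}=\sqrt{\widetilde\pi(A)}-\tfrac1{10}\ge\tfrac1{\sqrt2}-\tfrac1{10},
$$
so $\pi(A)\ge1/3$. The Cauchy–Schwarz inequality gives $(\mathbb E[FX])^2\le1-\pi(A)$, and hence $\operatorname{Var}(FX)\ge1/3$. Also $e^{\tau L}-1\le2\tau L\le\theta_-\Gamma/100$. Combining these bounds,
$$
\theta_+\widetilde\Gamma\ge\theta_-\Gamma\big(\tfrac13-\tfrac1{100}\big)\ge\theta_-\Gamma/4 .
$$

*Step 4: conclusion.* Let $\eta=c_b\Gamma/(28L)$, so that $\eta\le1/14$. Using Steps 2 and 3 and $2\le3L$,
$$
(1+2\eta)(1-\widetilde\Gamma)\,\widetilde\pi_{\min}^{-\eta}\le\exp\big(2\eta+4\eta L-c_b\Gamma/4\big)\le1 .
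$$
By Lemma 4.1(c), $(1+2\eta,1)$ is admissible for $\widetilde\pi$. The number $\rho_1$ of Theorem 2.1(iii) satisfies
$$
\rho_1-1\ge\frac{c_b\eta}{1+\eta}\ge\frac{\Delta}{30}.
$$
Thus the solution is unique. Since $\Delta\le1/\log2<4$,
$$
\kappa\le\frac{1+\Delta/200}{1+\Delta/30}\le1-\frac{\Delta}{40},
$$
and therefore $\sqrt\kappa\le1-\Delta/80$. ∎

### Proof of Theorem 2.3

(i) If the solution is unique, then $(a,b)$ is admissible for the uniform incidence distribution. Test (4) with the indicator of a node and the indicator of the hyperedges containing it. This gives
$$
n^{-1}\le n^{-a/(1+a)}(k/n)^{b/(1+b)},
$$
which rearranges to $\rho-1\le(1+b)\eta_*$. The same test with the pair $(h,1)$ gives $h\le1+2\eta_*$.

For $b=1$ we have $a=\rho$, so Theorem 2.1(i) gives $\rho^*\le h$. Theorem 2.1(iii) with $\eta=(h-1)/2$ gives $\rho^*\ge(1+h)/2$.

(ii) Take unit node weights, the $n$ singleton hyperedges with weight one, and the hyperedge $V$ with weight $n^{-b}\Gamma/(1-\Gamma)$. For every $a$, the vectors $u_i=1$ and $v_e=|e|^b$ solve (2), with
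$$
\pi(i,\{i\})=\frac{1-\Gamma}{n},\qquad\pi(i,V)=\frac\Gamma n .
$$
Thus $Q=(1-\Gamma)I+\Gamma\,\mathbb E$. Its gap is $\Gamma$, and $L=\log n$.

Suppose that $\rho\ge1$ and the solution is unique. Testing (4) with the indicators of the node $i$ and of the hyperedge $\{i\}$ gives
$$
\frac{1-\Gamma}{n}\le n^{-a/(1+a)}\Big(\frac{1-\Gamma}{n}\Big)^{b/(1+b)} .
$$
With $\ell=-\log(1-\Gamma)$, this rearranges to
$$
(\rho-1)(b\log n-\ell)\le(1+b)\ell .
$$
Now $\ell\le2\Gamma$ and $\ell\le\log2\le\frac12b\log n$, which proves the bound. ∎

### Proof of Theorem 2.4

Throughout, $\log(n/k)\ge\varepsilon\log n$ and $\eta_*\le1/\varepsilon$.

(i) We have $Q=BB^\top/(dk)$, and $BB^\top$ has diagonal entries $d$ and off-diagonal entries $\Lambda$. So $\sigma^2=(d-\Lambda)/(dk)\le1/k$. With respect to the uniform measure on nodes, the kernel of $P^*-\mathbb E$ is $(n/k)B_{i,e}-1$. Hence
$$
\|P^*-\mathbb E\|_{2\to2}\le k^{-1/2},\qquad\|P^*-\mathbb E\|_{1\to\infty}\le n/k,\qquad\|P^*-\mathbb E\|_{1\to1}\le2. \tag{16}
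$$
Put $\eta=(1-\varepsilon/2)\eta_*$. We claim that, for large $n$, every pair with
$$
1+s=(1+\eta)(1+1/t),\qquad0<t\le1+\eta \tag{17}
$$
is admissible.

First let $t\ge1$, so that $t\le s\le1+2\eta$. Apply the Riesz–Thorin theorem to the three bounds in (16), with the respective weights
$$
\frac2{1+s},\qquad\frac\eta{1+s},\qquad\frac1{1+t}-\frac1{1+s}.
$$
These weights are nonnegative and sum to one, and the last is at most $\eta/2$. They interpolate to the norm $1+1/s\to1+t$. Since $(n/k)^\eta=k^{1-\varepsilon/2}$,
$$
\|P^*-\mathbb E\|_{1+1/s\to1+t}^2\le2^\eta\big[k^{-1}(n/k)^\eta\big]^{2/(1+s)}\le2^\eta k^{-\varepsilon/(2+2\eta)} .
$$
Using $st\le e^{4\eta}$, we obtain
$$
st\,\|P^*-\mathbb E\|_{1+1/s\to1+t}^2\le\exp\Big[\eta_*\Big(5-\frac{\varepsilon\log(n/k)}{2+2/\varepsilon}\Big)\Big]\le1
$$
for large $n$. Lemma 4.1(b) now gives admissibility.

In the coordinates of Lemma 4.1(a), the pairs (17) lie on a line through $(1,0)$. The case $t<1$ therefore follows by convexity, and the claim is proved. The case $t=1$ shows that $h\ge1+2\eta$. As $\varepsilon$ may be taken arbitrarily small, this and the bound $h\le1+2\eta_*$ give $h=1+(2+o(1))\eta_*$.

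Now take $t=b(1+\eta)$ in (17), for which $s=1/b+\eta$. If $1\le\rho<1+b\eta$, then $1\le a\le s$, so $(a,t)$ is admissible. By (6), $\kappa=\rho/(1+b\eta)<1$, and Theorem 2.1(ii) applies.

(ii) Define $z\in(0,1)$ by $z^b=(k/n)^{1-\varepsilon/4}$. Let $\zeta=(k/n)^{\varepsilon/4}$, which tends to zero uniformly in $k$. Fix a node $i$, and consider the compact convex set
$$
K_i=\{u:\ u_i=1,\ \ 0\le u_j\le z/k\text{ for }j\ne i\}
$$
and the map $\Phi(u)=\big(B(B^\top u)^b\big)^a$.

For $u\in K_i$ we have $1\le(B^\top u)_e\le2$ if $i\in e$, and $(B^\top u)_e\le z$ otherwise. Consequently $\Phi(u)_i\ge d^a$, while $\Phi(u)_j\le(2\Lambda+dz^b)^a$ for $j\ne i$. Since $\Lambda/d\le k/n=\zeta z^b$,
$$
\frac{\Phi(u)_j}{\Phi(u)_i}\le z^\rho(1+2\zeta)^a\le z^\rho e^{2\zeta\rho/b}.
$$
The right side is at most $z/k$ provided that
$$
\frac{\rho-1}{b}\Big[\Big(1-\frac\varepsilon4\Big)\log\frac nk-2\zeta\Big]\ge\log k+\frac{2\zeta}{b}. \tag{18}
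$$
For large $n$ the bracket is at least $(1-\varepsilon/3)\log(n/k)$. If $\rho-1\ge(1+\varepsilon)b\eta_*$, the left side of (18) is then at least $(1+\varepsilon/3)\log k$. As $k\ge2$ and $\zeta\to0$, inequality (18) holds for large $n$, uniformly in $\rho$.

The continuous map $u\mapsto\Phi(u)/\Phi(u)_i$ therefore sends $K_i$ into itself, and it has a fixed point by Brouwer's theorem. This point is positive, because every node shares a hyperedge with $i$. With $v=(B^\top u)^b$ it solves (2), and it ranks $i$ strictly first. The $n$ solutions obtained in this way, together with the constant one, are distinct. ∎

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4 (1976).

[2] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.* 9 (1974).

[3] C. Bu, H. Zeng and Q. Zhang. The eigenvector centrality of hypergraphs. arXiv:2604.19466.

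[4] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6 (1996).

[5] A. Gautier, M. Hein and F. Tudisco. Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains. arXiv:2002.02447.

[6] A. Gautier, F. Tudisco and M. Hein. The Perron–Frobenius theorem for multihomogeneous mappings. *SIAM J. Matrix Anal. Appl.* 40 (2019).

[7] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.* 361 (2010); Reverse Young and Heinz inequalities for matrices. *Linear Multilinear Algebra* 59 (2011).

[8] S. Lawson, D. Donovan and J. Lefevre. An application of node and edge nonlinear hypergraph centrality to a protein complex hypernetwork. arXiv:2406.01880.

[9] C.-S. Lin. Uniqueness of least energy solutions to a semilinear elliptic equation in $\mathbb R^2$. *Manuscripta Math.* 84 (1994).

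[10] M. Pirazzini and D. A. Spielman. A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices. arXiv:2611.09601.

[11] M. Raginsky and I. Sason. Concentration of measure inequalities in information theory, communications and coding. arXiv:1212.4663.

[12] É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.* 44 (2016), 867–882.

[13] F. Tudisco and D. J. Higham. Node and edge nonlinear eigenvector centrality for hypergraphs. *Commun. Phys.* 4 (2021); arXiv:2101.06215.

[14] A. Vandenbroucque, A. R. Esposito and M. Gastpar. Contraction of Rényi divergences for discrete channels: properties and applications. arXiv:2601.09328.
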